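# A Sharp Low-Degree Threshold for Higher-Order Community Detection in Random Hypergraphs of Every Order $d\ge4$

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We study community detection in $d$-uniform random hypergraphs whose hidden labels belong to groups of $d-1$ nodes. The labels lie in a field with $K$ elements. A hyperedge appears with probability $p$ if the signed labels of its $d$ subgroups sum to zero, and with probability $q$ otherwise. For $d=2$ this is the stochastic block model. We fix $d\ge4$ and $K$, take $p,q\le\frac12$ of the same order, and let $s$ be the signal-to-noise ratio of one hyperedge. The task is to decide which sums vanish. Maximum likelihood does so consistently once $ns\to\infty$, and for $K=2$ we find the minimax exponent. For uniformly random labels, low-degree polynomials need far more signal: they have a sharp threshold at $ns^{d-1}=(d-1)^{d-1}/d^d$. At or below it, no polynomial of degree $n^c$ has non-vanishing correlation with the truth, for some $c>0$. Any constant factor above it, a polynomial-time algorithm has vanishing error. The main tool is a counting version of the lower bound theorem for simplicial cycles, valid over every field.

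## I. INTRODUCTION

In the stochastic block model (SBM), each node has a hidden label, and the probability of an edge depends on whether its two labels agree. Its minimax risk is governed by a Rényi divergence of order $\frac12$ [3]. For a fixed number of communities, efficient weak recovery is possible above the Kesten–Stigum threshold [5], and low-degree polynomials fail below it [6], [7].

Lin, Chien and Wang [1] asked what changes when interactions involve more than two nodes. They gave the minimax exponent of a 3-uniform block model, and raised three further problems: larger parameter spaces, efficient algorithms, and higher orders. Much is now known when the labels stay on the nodes. Under regularity conditions, a spectral method with local refinement attains the minimax exponent [2] and the exact recovery threshold [4]. There are also Kesten–Stigum algorithms [9] and low-degree lower bounds [10].

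Node labels capture only part of what a hypergraph can express. Block models approximate every dense graph, but the corresponding statement for $d$-uniform hypergraphs needs labels on sets of up to $d-1$ nodes [11]. We study the top layer of this hierarchy. An edge of the SBM compares the labels of its two 1-subsets, and we let a hyperedge compare the labels of its $d$ subsets of size $d-1$. With uniform labels, the hyperedges through any one node are then independent and identically distributed, so the signal lies entirely in higher-order structure.

Our main contribution is the counterpart of the Kesten–Stigum threshold for this model, with its exact constant, for every $d\ge4$ and every prime power $K$. The statistical limit looks like that of [1]. However, for fixed $p/q$, low-degree polynomials need about $n^{(d-2)/(d-1)}$ times as many hyperedges as maximum likelihood. Our lower bound concerns polynomial estimators. As usual, it is evidence of hardness for general algorithms and not a proof of it.

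The closest earlier results concern random complexes without noise or a planted signal. Our statistical analysis follows the work on homological connectivity [12], [13]. Luria and Peled [14] found the sharp threshold for filling triangles by discs. Lubetzky and Peled [15] found the sharp threshold for stacked fillings in every dimension, and our constant is theirs.

A polynomial can use *every* linear relation among the hyperedges, and these relations need not be stacked, or even manifolds. For $d=3$ and $K=2$ they can be counted through surfaces [16], but that reduction is unavailable here. The lower bound theorem [17]–[21] says that stacked spheres have the fewest faces among pseudomanifolds on a given number of nodes. We prove a counting version for arbitrary connected relations: each face beyond the minimum multiplies their number by only a polynomial factor. The proof builds on Fogelsanger's contraction method [20]. We also use the dual certificates of [7], [8], and the combination of subgraph counts with color coding from [6], [22].

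## II. PROBLEM FORMULATION

*Notations:* We write $[n]=\{1,\dots,n\}$ and $\bar t=1-t$. A *cell* is a set of $d$ nodes, and a *ridge* is a set of $d-1$ nodes. A set is identified with the wedge product of its elements in increasing order, and a *chain* is a linear combination of sets over a field $\mathbb F$. The boundary map is
$$\partial(i_1\wedge\dots\wedge i_k)=\sum_j(-1)^{j-1}\,i_1\wedge\dots\wedge\widehat{i_j}\wedge\dots\wedge i_k .$$
A chain is *closed* if its boundary is zero. A nonzero closed chain of $r$-sets has at least $r+1$ terms, with equality only for multiples of the boundary of an $(r+1)$-set. For variables $Y_e$ and a set $\alpha$ of cells, $Y_\alpha=\prod_{e\in\alpha}Y_e$.

### A. Hypergraph Model

Fix $d$ and a prime power $K$, and let $\mathbb F=\mathbb F_K$. An assignment $\sigma$ gives each ridge in $[n]$ a label in $\mathbb F$, and extends linearly to chains. A cell $e$ is *balanced* if $\sigma(\partial e)=0$. Given $\sigma$, we observe independent variables
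$$A_e\sim\mathrm{Ber}(p)\ \text{ if $e$ is balanced},\qquad A_e\sim\mathrm{Ber}(q)\ \text{ otherwise}.$$
Throughout, $p\ne q$ are known, lie in $(0,\frac12]$ and may depend on $n$. The ratio $p/q$ is bounded away from $0$ and $\infty$.

For $d=2$ this is the symmetric SBM with $K$ communities. For $d=3$ and $K=2$, the parameter space contains every model of [1] in which *all-same* and *two-one* have equal probability: label a pair by 1 when its nodes lie in different communities.

Put
$$\rho=\frac{p+(K-1)q}{K},\qquad \lambda=\frac{p-q}{K\sqrt{\rho\bar\rho}},\qquad s=\lambda^2,$$
$$Y_e=\frac{A_e-\rho}{\sqrt{\rho\bar\rho}},\qquad \xi_e=K\,\mathbb 1\{e\text{ is balanced}\}-1 .$$
Then $\mathbb E[Y_e\mid\sigma]=\lambda\xi_e$. For a nontrivial additive character $\chi$ of $\mathbb F$,
$$\xi_e=\sum_{a\ne0}\chi\big(a\,\sigma(\partial e)\big).\tag{1}$$

### B. Performance Measure

The law of the data depends on $\sigma$ only through the set of balanced cells. An estimator therefore declares each cell balanced or not, and its loss $\ell$ is the fraction of cells it gets wrong. The minimax risk is $\mathrm R^*=\inf\sup_\sigma\mathbb E_\sigma\ell$, with the supremum over all assignments. For $K=2$, the loss of an assignment is within a factor $d$ of its fraction of wrong labels, minimized over equivalent assignments (Appendix C).

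The computational statements take $\sigma$ uniformly random. With $e_0=[d]$, define as in [8]
$$\mathrm{Corr}_{\le D}=\sup_{\deg f\le D}\frac{\mathbb E[f(A)\,\xi_{e_0}]}{\sqrt{\mathbb E f(A)^2\cdot\mathbb E\xi_{e_0}^2}} .$$
Here $\mathbb E\xi_{e_0}=0$ and $\mathbb E\xi_{e_0}^2=K-1$.

## III. MAIN RESULTS

### A. Contributions

Let $\gamma=d^d/(d-1)^{d-1}$.

**Main Theorem:** *Fix $d\ge4$ and a prime power $K$, and let $\sigma$ be uniform in the model of Section II. There is $c=c(d)>0$ such that*
$$\mathrm{Corr}_{\le n^c}\to\begin{cases}0,&\text{if }\gamma ns^{d-1}\le1,\\ 1,&\text{if }\liminf\gamma ns^{d-1}>1.\end{cases}$$
*In the second case, a randomized polynomial-time algorithm has $\mathbb E\ell\to0$.*

The two halves have the following more precise forms, under the same assumptions.

**Theorem 3.1:** *If $\gamma ns^{d-1}\le1$, then $\mathrm{Corr}_{\le n^c}^2\le n^{-1/d}$ for all large $n$.*

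Section IV proves this by bounding the correlation by a sum over connected relations, and then counting those relations.

**Theorem 3.2:** *If $\gamma ns^{d-1}\ge1+\epsilon$ for a fixed $\epsilon>0$, there is a polynomial $T$ of degree $O(\log n)$ with $\mathbb E(T-\xi_{e_0})^2\to0$. A randomized estimator with the same guarantee can be computed in time $n^{O(1)}$, where the exponent depends on $d$ and $\epsilon$.*

Section V proves this by averaging over a family of stacked fillings of $e_0$.

For the statistical benchmark, let $I_{pq}=-2\log(\sqrt{pq}+\sqrt{\bar p\bar q})$. This has the same order as $s$.

**Theorem 3.3:** *Fix $d\ge3$ and suppose $nI_{pq}\to\infty$. Then $\mathrm R^*=O(1/(nI_{pq}))$. If $K=2$, then*
$$\mathrm R^*=\exp\big(-(1+o(1))\,nI_{pq}/2\big).$$
*Maximum likelihood attains both bounds.*

The proof is in Appendix C.

### B. Comparison with Node Labels

Let $(p,q)=(a,b)\,n^{-1/(d-1)}$ with $a,b$ constant. The transition is then at
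$$\frac{(a-b)^2}{K\,(a+(K-1)b)}=\frac{d-1}{d^{\,d/(d-1)}} .$$
The left side is the Kesten–Stigum ratio of the SBM. The transition needs order $n^{d-1/(d-1)}$ hyperedges. For fixed $p/q$, maximum likelihood is consistent with any number of hyperedges much larger than $n^{d-1}$. So the agreement between statistical and efficient recovery found in [2] fails here for low-degree methods.

For $K=2$, the observations are noisy parities of $d$ labels. When such parities have uniformly random supports, known algorithms trade running time smoothly against sample size [24]. Here, raising the degree from $O(\log n)$ to $n^c$ does not even change the constant.

### C. Implications for Random Complexes

The counting argument also shows that below the threshold of [15] there are no short fillings of any kind, stacked or not.

**Corollary 3.1:** *Fix $d\ge4$ and any field. Keep each cell independently with probability $\pi$, where $\gamma n\pi^{d-1}\le1$. With probability $1-o(1)$, no chain of at most $n^c$ kept cells has boundary $\partial e_0$.*

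## IV. LOW-DEGREE LOWER BOUND

Through Theorem 4.1, $\mathbb F$ is any field and $d\ge4$. Constants $C$ depend only on $d$.

A *complex* $X$ is a finite multiset of cells. Its node set is $V(X)$, and $v(X)=|V(X)|$. A *cycle* of $X$ is a vector $z\in\mathbb F^X$ with $\sum z_e\partial e=0$. The cycles form a space of dimension $\nu(X)$.

We call $X$ *linked* if $|X|\ge2$ and the matroid of the vectors $\partial e$ is connected. This means that $X$ has no partition into two nonempty parts whose boundaries span subspaces meeting only in $0$. Every cell of a linked complex lies in the support of a cycle. The *excess* of $X$ is
$$\mathrm{ex}(X)=|X|-2-(d-1)\big(v(X)-d\big).$$

Suppose two linked complexes both contain a cell $F$ and share no node outside $F$. To *glue* them, delete one copy of $F$ from each and take the union. This is a matroid 2-sum, and a 2-sum is connected if and only if both summands are [23, Sec. 7.1]. Both $\mathrm{ex}$ and $\nu-1$ add under gluing.

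A *cut* of a linked complex is a partition $P\sqcup P'$ into nonempty parts such that $F=V(P)\cap V(P')$ has at most $d$ nodes. The two spans meet in a nonzero space of closed chains of ridges inside $F$. Hence $|F|=d$, and that space is spanned by $\partial F$. The complex is therefore the gluing of the linked complexes $P+F$ and $P'+F$. A linked complex is *prime* if every cut has a part with only one cell.

The *stacked spheres* are the double cell, the boundary of a $(d+1)$-set, and all complexes glued from these. They have excess $0$ and $\nu=1$. Removing a cell $e$ from a stacked sphere leaves a *stacked filling* of $e$. Equivalently, start from $\{e\}$ and repeatedly replace a cell $F$ by the $d$ cells joining a new *inner* node to the ridges of $F$. The stacked fillings of an ordered cell with $b$ inner nodes correspond to $d$-ary trees. Their number is
$$\mathsf C_b=\frac1{(d-1)b+1}\binom{db}{b},\qquad \mathsf C_b\le\gamma^b,\qquad \mathsf C_b^{1/b}\to\gamma .$$

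The first lemma controls the excess when two nodes are merged.

**Lemma 4.1:** *Let $X$ be linked with $v(X)>d$, and let the nodes $w,y$ lie together in $h\ge1$ cells. Delete these cells and rename $w$ as $y$ in the others, keeping multiplicities. Let $X_1,\dots,X_t$ be the matroid components of the result. Each $X_i$ is linked and contains a renamed cell, and together they cover $V(X)\setminus\{w\}$. Moreover,*
$$\Delta:=\mathrm{ex}(X)-\sum_i\mathrm{ex}(X_i)\ge0 .$$
*If $X$ is prime and $h\ge d$, then $\Delta\ge1$.*

By induction on $v(X)$, every linked complex has nonnegative excess.

The second lemma lowers the excess in a way that is cheap to undo. An *operation* on a complex is one of the following:

- Delete a cell.
- Identify two nodes that share no cell.
- *Detach* an $F$-class, by replacing the nodes of $F$ with new copies in all cells of that class.

Here $F$ is any $d$-set, and the $F$-classes are the equivalence classes of cells generated by sharing a node outside $F$. A complex with $m$ cells admits at most $(dm)^{d+2}$ operations.

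**Lemma 4.2:** *Let $X$ be linked and not a stacked sphere. There are an integer $j\ge1$ and at most $Cj$ linked complexes $X_i$ with*
$$\sum_i\mathrm{ex}(X_i)=\mathrm{ex}(X)-j,\qquad \nu(X)-1\le\sum_i(\nu(X_i)-1)+Cj,$$
*such that $X$ is obtained from their node-disjoint union by at most $Cj$ operations.*

**Theorem 4.1 (counting theorem):** *Up to isomorphism, there are at most $\gamma^v m^{C(k+1)}$ linked complexes with $v$ nodes, $m$ cells and excess $k$. Each has $k\ge0$ and $\nu\le1+Ck$.*

*Proof:* Apply Lemma 4.2 repeatedly. Excesses are nonnegative, so the process ends with at most $1+Ck$ stacked spheres, and the values of $j$ sum to $k$. This gives the bound on $\nu$.

The original complex is rebuilt from these spheres by at most $Ck$ operations. Each operation changes the number of cells by at most 1 and the number of nodes by at most $d$. Since $k\le m$, every intermediate complex has $O(m)$ cells. The spheres have at most $v+Cdk$ nodes in total, so there are at most $O(m)^{1+Ck}\gamma^{v+Cdk}$ choices for them. There are $m^{O(k)}$ choices for the operations. Enlarging $C$ gives the claim. ∎

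We now return to the model. For a set $\alpha$ of cells, let $\alpha^*$ be $\alpha$ with one additional copy of $e_0$.

**Lemma 4.3:** *There is a constant $\theta>0$, depending only on the bounds on $p/q$, such that if $sD\to0$, then for large $n$*
$$\mathrm{Corr}_{\le D}^2\le2K^2\sum_{|\alpha|\le D,\ \alpha^*\text{ linked}}s^{|\alpha|}\,\big(9K^2D^2/\theta\big)^{\nu(\alpha)} .\tag{2}$$

Lemmas 4.1–4.3 are proved in Appendix A.

*Proof of Theorem 3.1:* Let $D=\lfloor n^c\rfloor$, and note that $s\le n^{-1/(d-1)}$. If $\alpha^*$ has $v$ nodes and excess $k$, then
$$|\alpha|=(d-1)(v-d)+k+1,\qquad \nu(\alpha)=\nu(\alpha^*)-1\le Ck .$$
Each isomorphism type arises from at most $(D+1)\,d!\,n^{v-d}$ sets $\alpha$. By Theorem 4.1, there is $C_1=C_1(d)$ such that for large $n$ the right side of (2) is at most
$$\sum_{v=d}^{d(D+1)}\ \sum_{k\ge0}\big(\gamma ns^{d-1}\big)^{v-d}\big(sD^{C_1}\big)^{k+1}.$$
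Choose $c$ with $(C_1+1)c<\frac1{d-1}-\frac1d$. The sum is then at most $2d(D+1)sD^{C_1}\le n^{-1/d}$. ∎

*Proof of Corollary 3.1:* If $\alpha$ is a minimal set supporting a chain with boundary $\partial e_0$, then $\alpha^*$ is linked. The expected number of such sets with at most $n^c$ cells, all kept, is bounded by the last sum with $s$ replaced by $\pi$. ∎

## V. POLYNOMIAL-TIME UPPER BOUND

We average $Y_H$ over stacked fillings $H$ of $e_0$. A two-level construction keeps different fillings nearly uncorrelated.

Define $s_0\le s$ by $\gamma ns_0^{d-1}=1+\epsilon$, and let $M=\lceil\sqrt{\log n}\rceil$. Outside $e_0$, set aside $M$ disjoint classes of $n_1=\lfloor\eta n/M\rfloor$ nodes each, where $\eta>0$ is a small constant. The remaining nodes outside $e_0$ form the *pool*. Fix one stacked filling of $e_0$ with $M$ inner nodes. We call it the *frame*, and call its $(d-1)M+1$ cells *slots*.

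Let $b=BM$ for a large constant integer $B$. Draw $H$ as follows:

1. Place the $i$-th inner node of the frame uniformly in the $i$-th class.
2. Replace each slot by an independent uniform stacked filling with $b$ inner nodes, called its *patch*.
3. Place the $m=((d-1)M+1)b$ inner nodes of the patches in the pool by a uniform injection.

Both $m$ and $f=|H|$ are $O(\log n)$. Let $n'$ be the size of the pool minus $m$. Choose $\eta$ and then $B$ so that, for large $n$,
$$\gamma n's_0^{d-1}\ge1+\epsilon/2,\qquad \mathsf C_b\,\big(n's_0^{d-1}\big)^b\ge3^M .\tag{3}$$
The estimator is $T=\lambda^{-f}\,\mathbb E_HY_H$.

**Lemma 5.1:** *Let $H$ be a stacked filling of $e$. Let $S$ be a set of its inner nodes, and let $J\subsetneq H$ consist of cells contained in $e\cup S$.*

*(a) We have $|J|\le(d-1)|S|$. The inequality is strict if $S\neq\varnothing$ and $J$ avoids a node of $e$.*

*(b) If $H'$ is a stacked filling of $e$ whose inner nodes in common with $H$ are exactly $S$, then $|H\cap H'|+\nu(H\cup H')\le(d-1)|S|+1$, where $H\cup H'$ is the union as sets.*

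**Lemma 5.2:** *Let $H,H'$ be independent draws, and let $\mathcal O$ be the event that they share an inner node. Then*
$$\mathbb E\big[s_0^{-|H\cap H'|}K^{\nu(H\cup H')}\,\mathbb 1_{\mathcal O}\big]\to0 .$$

Both lemmas are proved in Appendix B.

*Proof of Theorem 3.2:* By (1), the mean of a product of $\xi$'s counts the nowhere-zero cycles on the corresponding cells. A stacked sphere has $K-1$ of them, so $\mathbb E[T\xi_{e_0}]=K-1$.

The quantity $\mathbb E[Y_e^2\mid\sigma]$ is a nonnegative function of $\xi_e$ with mean 1. It therefore equals $1+\beta\xi_e$ with $|\beta|\le1$. For fixed $H,H'$,
$$\lambda^{-2f}\,\mathbb E[Y_HY_{H'}]=s^{-|H\cap H'|}\,\mathbb E\Big[\xi_{H\triangle H'}\prod_{e\in H\cap H'}(1+\beta\xi_e)\Big].\tag{4}$$
By (1), the last mean has absolute value at most $K^{\nu(H\cup H')}$. Outside $\mathcal O$, the union $H\cup H'$ is a stacked sphere and (4) equals $K-1$. Lemma 5.2 gives $\mathbb ET^2\le K-1+o(1)$, and hence $\mathbb E(T-\xi_{e_0})^2\to0$.

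For the running time, color the pool uniformly with $m$ colors. The pool nodes of a given $H$ get distinct colors with probability $\pi_m=m!/m^m\ge e^{-m}$. Take $\lceil n/\pi_m\rceil$ independent colorings. Let $c(H)$ be the fraction of them in which this happens, divided by $\pi_m$. Then $c(H)$ has mean 1 and variance at most $1/n$. Put $\tilde T=\lambda^{-f}\mathbb E_H[c(H)Y_H]$. The absolute bound on (4) gives $\mathbb E(\tilde T-T)^2=O(1/n)$.

There are at most $\gamma^m=n^{O(1)}$ shapes of $H$. For one shape and one coloring, the sum of $Y_H$ over placements with distinct colors is computed recursively along the $d$-ary tree. A state records a position in the tree, the $d$ nodes of the cell being filled, and the colors used inside it. This takes time $n^{d+1}2^{O(m)}$, so $\tilde T$ is computable in polynomial time. ∎

To finish the Main Theorem, compute $\tilde T$ for every cell and declare the cell balanced when $\tilde T>K/2-1$. By Markov's inequality and symmetry, $\mathbb E\ell\to0$.

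## VI. EXTENSIONS

The following questions are not settled here.

- *The optimal degree:* We have not optimized $c(d)$. Its best value would indicate how much time recovery needs below the threshold.
- *Other label groups:* Our proof uses linear algebra over a field. We expect the same threshold for labels in any fixed nontrivial finite abelian group.
- *Order three:* The Main Theorem does not cover $d=3$. Lemma 4.2 fails there, because every triangulated 2-sphere has excess zero, whether or not it is stacked.

## REFERENCES

[1] C.-Y. Lin, I Chien, and I-H. Wang, "On the fundamental statistical limit of community detection in random hypergraphs," *Proc. IEEE ISIT*, 2017.

[2] I Chien, C.-Y. Lin, and I-H. Wang, "On the minimax misclassification ratio of hypergraph community detection," arXiv:1802.00926.

[3] A. Y. Zhang and H. H. Zhou, "Minimax rates of community detection in stochastic block models," *Ann. Statist.*, 2016.

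[4] Q. Zhang and V. Y. F. Tan, "Exact recovery in the general hypergraph stochastic block model," arXiv:2105.04770.

[5] E. Abbe and C. Sandon, "Proof of the achievability conjectures for the general stochastic block model," *Comm. Pure Appl. Math.*, 2018.

[6] S. B. Hopkins and D. Steurer, "Efficient Bayesian estimation from few samples: community detection and related problems," *Proc. FOCS*, 2017.

[7] Y. Sohn and A. S. Wein, "Sharp phase transitions in estimation with low-degree polynomials," arXiv:2502.14407.

[8] T. Schramm and A. S. Wein, "Computational barriers to estimation from low-degree polynomials," *Ann. Statist.*, 2022.

[9] L. Stephan and Y. Zhu, "Sparse random hypergraphs: non-backtracking spectra and community detection," *Proc. FOCS*, 2022.

[10] D. Kunisky, "Low coordinate degree algorithms II: Categorical signals and generalized stochastic block models," arXiv:2412.21155.

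[11] G. Elek and B. Szegedy, "A measure-theoretic approach to the theory of dense hypergraphs," *Adv. Math.*, 2012.

[12] N. Linial and R. Meshulam, "Homological connectivity of random 2-complexes," *Combinatorica*, 2006.

[13] R. Meshulam and N. Wallach, "Homological connectivity of random $k$-dimensional complexes," *Random Structures Algorithms*, 2009.

[14] Z. Luria and Y. Peled, "On simple connectivity of random 2-complexes," arXiv:1806.03351.

[15] E. Lubetzky and Y. Peled, "The threshold for stacked triangulations," *Int. Math. Res. Not.*, 2023.

[16] D. Dotterrer, L. Guth, and M. Kahle, "2-complexes with large 2-girth," arXiv:1509.03871.

[17] D. Barnette, "The minimum number of vertices of a simple polytope," *Israel J. Math.*, 1971.

[18] V. Klee, "A $d$-pseudomanifold with $f_0$ vertices has at least $df_0-(d-1)(d+2)$ $d$-simplices," *Houston J. Math.*, 1975.

[19] G. Kalai, "Rigidity and the lower bound theorem I," *Invent. Math.*, 1987.

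[20] A. Fogelsanger, *The Generic Rigidity of Minimal Cycles*, Ph.D. thesis, Cornell University, 1988.

[21] T.-S. Tay, "Lower-bound theorems for pseudomanifolds," *Discrete Comput. Geom.*, 1995.

[22] N. Alon, R. Yuster, and U. Zwick, "Color-coding," *J. ACM*, 1995.

[23] J. Oxley, *Matroid Theory*, 2nd ed., Oxford University Press, 2011.

[24] A. Schmidhuber and M. B. Hastings, "The Kikuchi hierarchy is sharp for $k$XOR," arXiv:2607.29672.

## APPENDIX A: PROOFS FOR THE LOWER BOUND

### A. Proof of Lemma 4.1

Put $r=d-2$. Let $L$ be the set of $r$-sets $R$ with $R\cup\{w,y\}\in X$, so $1\le|L|\le h$. The substitution $w\mapsto y$ commutes with $\partial$ and kills the deleted cells. Every remaining cell therefore still lies in a cycle, and each component $X_i$ is linked.

*Step 1: how the components meet.* Partition the components into *groups* in any way. Let $Q_i\subseteq X$ consist of the original cells of group $i$, and let $V_i=V(Q_i)\setminus\{w,y\}$.

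Write a cycle of $X$ as $z=w\wedge y\wedge B+\sum_iz_i$, with $z_i$ supported on $Q_i$. The groups are unions of components, so each $z_i$ becomes a cycle after the substitution. No ridge of $\partial z_i$ contains both $w$ and $y$. It follows that
$$\partial z_i=(w-y)\wedge B_i$$
for a chain $B_i$ of $r$-subsets of $V_i$. Since $\partial^2=0$, each $B_i$ is closed. Since $\partial z=0$, we have $B=\sum_iB_i$.

Let $\mathcal M_i$ be the union of the supports of $B_i$ over all cycles $z$. These families have three properties.

(i) An $r$-set in exactly one $\mathcal M_i$ belongs to $L$, because it cannot cancel in $\sum_iB_i$. Also, every $R\in L$ belongs to some $\mathcal M_i$. Indeed, $X$ is linked and $v(X)>d$, so some cycle has nonzero total coefficient on the copies of $R\cup\{w,y\}$.

(ii) Join two groups when their families intersect. This *sharing graph* is connected. Otherwise, let $I$ be one of its components, and put
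$$P_I=\bigcup_{i\in I}Q_i\ \cup\ \Big\{R\cup\{w,y\}\in X:\ R\in\bigcup_{i\in I}\mathcal M_i\Big\}.\tag{5}$$
Every cycle of $X$ would restrict to a cycle of $P_I$, which is impossible because $X$ is linked.

(iii) By (i) and (ii), each $\mathcal M_i$ is nonempty. It contains the support of a nonzero closed chain, so $|\mathcal M_i|\ge r+1$.

Take the groups to be single components. By (iii), each $Q_i$ has a cell containing $w$. By (i), the sets $V_i$ cover $V(X)\setminus\{w,y\}$. Thus $v(X_i)=|V_i|+1$ and $v(X)=|\bigcup_iV_i|+2$, which gives
$$\Delta=h-(r+1)+(r+1)\Big(\sum_i|V_i|-\Big|\bigcup_iV_i\Big|\Big)-(t-1)(r^2+2r-1).\tag{6}$$

*Step 2: nonnegativity.* If two of the sets $V_i$ share at least $r+1$ nodes, merge their groups. This lowers the right side of (6), with $t$ now the number of groups, by at least 2. Continue until any two share at most $r$ nodes, and take the families $\mathcal M_i$ of the resulting groups.

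Order the groups so that each one after the first is adjacent in the sharing graph to an earlier one. For $i\ge2$, call a node of $V_i$ *old* if it lies in an earlier $V_j$. There are $r+a_i$ old nodes, with $a_i\ge0$. Call group $i$ *tight* if $a_i=0$.

The first group marks $r+1$ members of $\mathcal M_1$. Each tight group marks $r$ members of its family that contain a node which is not old. This is possible by (iii), since only one $r$-subset of its $V_i$ consists of old nodes.

The family $\mathcal M_i$ contains at most $a_i+1$ sets marked by earlier groups. To see this, note first that it contains at most one from each earlier group, since two $r$-sets span at least $r+1$ nodes. List these sets in the order of their groups. Each one after the first contains a node missing from all its predecessors, and all lie among the $r+a_i$ old nodes. This proves the bound, and shows that in case of equality the sets cover all old nodes.

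A marked set that occurs in no later family lies in exactly one family, so it belongs to $L$. Hence
$$h\ge|L|\ge(r+1)+r\cdot\#\{\text{tight groups}\}-\sum_{i\ge2}(a_i+1).\tag{7}$$
For the current groups, the right side of (6) equals $h-(r+1)+\sum_{i\ge2}[(r+1)a_i-(r-1)]$. By (7), this is at least $\sum_{i:\,a_i\ge1}r(a_i-1)\ge0$.

*Step 3: equality.* Suppose $\Delta=0$ and $h\ge d$. Then $t\ge2$ by (6), and no merging took place. Equality holds throughout (7) for every admissible order. So each member of $L$ is marked and lies in only one family. Also, the old nodes of each group are covered by earlier marked sets in its family.

Choose a group $g$ whose family meets $L$, and a component $I$ of the sharing graph with $g$ removed. Order the groups with $I$ first, then $g$, then the rest. Since $g$ marks a set, it is tight. Thus $R=V_g\cap\bigcup_{i\in I}V_i$ has $r$ nodes.

A group after $g$ shares no $r$-set with the families of $I$. Each of its old nodes therefore lies in an earlier group outside $I$. By induction, every $V_j$ with $j\notin I$ meets $\bigcup_{i\in I}V_i$ only inside $R$.

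With $P_I$ as in (5), the parts $P_I$ and $X\setminus P_I$ share only nodes of $R\cup\{w,y\}$. Both parts have at least two cells, so $X$ is not prime. ∎

### B. Proof of Lemma 4.2

Say that $X$ is *built on* a linked complex $Q$ if it results from gluing a linked complex $X_F$ onto each cell $F$ of $Q$, where the nodes of $X_F$ outside $F$ are used nowhere else. Gluing on a double cell changes nothing. Write $P_F=X_F-F$, so that the $P_F$ partition $X$.

We first show that $X$ is built on a prime $Q$ that is not stacked. If $X$ is prime, take $Q=X$. Otherwise $X$ is glued from two smaller linked complexes, and one of them is not stacked. Apply induction to that one, and absorb the other into the appropriate $X_F$.

*Case 1: $X$ is built on some $Q$ that is a triple cell or has $|Q|\ge2d\,v(Q)$.* Put $j=\mathrm{ex}(Q)$. In both situations $|Q|\le3j$, and so $\nu(Q)\le 3j$. Output the complexes $X_F$. We recover $X$ by deleting $|Q|$ cells and making at most $d|Q|$ identifications.

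Now suppose Case 1 does not hold, and let $Q$ be the prime found above. We record three facts.

- $Q$ has no repeated cell, since a prime with a repeated cell is a double or triple cell. In particular $v(Q)>d$.
- Some node $w$ lies in at most $2d^2$ cells of $Q$.
- Each $P_F$ is a single $F$-class. Otherwise $X$ would split into three parts meeting only in $F$, and would be built on a triple cell.

*Case 2: some node $y$ lies with $w$ in at least $d$ cells of $Q$.* Apply Lemma 4.1 to $Q$, obtaining components $Q'_1,\dots,Q'_t$ and $j=\Delta\ge1$. For each surviving cell $F$, glue $X_F$ onto its image. Output the resulting $t$ complexes, together with $X_F$ for each deleted cell $F$.

Each $Q'_i$ contains a renamed cell, so there are at most $2d^2$ outputs. Their total excess is $\mathrm{ex}(X)-j$. The deleted cells are distinct and share a node, so their boundaries are independent. The cycles of $Q$ therefore map injectively to cycles of the contracted complex, and $\nu(Q)\le\sum_i\nu(Q'_i)$. Since $t\le2d^2$ and $\nu-1$ adds under gluing, the required bound on $\nu(X)$ follows.

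To rebuild $X$, first delete $F$ from each separately output $X_F$. Then detach the copy of $P_F$ for each surviving cell $F\ni w$. Every node now represents a single node of $X$, so only identifications remain. Their number is at most $2d^3+\sum_iv(Q'_i)-(v(Q)-1)$. This is $O(j)$ by (6), because $t\le2d^2$.

*Case 3: every neighbor of $w$ lies with $w$ in at most $d-1$ cells of $Q$.* For a neighbor $y$, let $L_y$ be the family of $(d-2)$-sets that complete $\{w,y\}$ to a cell of $Q$. It contains the support of a nonzero closed chain. Hence it consists of all $(d-2)$-subsets of some $(d-1)$-set $S_y$.

Fix $y$ and put $F=S_y\cup\{y\}$. For $z\in S_y$, the family $L_z$ contains $F\setminus\{z,z'\}$ for each $z'\in S_y\setminus\{z\}$. There are $d-2\ge2$ such sets, and their union is $F\setminus\{z\}$. So $S_z=F\setminus\{z\}$. It follows that the cells through $w$ that meet $F$ are exactly the $d$ cells joining $w$ to the ridges of $F$.

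If $w$ lay in no other cell, these $d$ cells would form one part of a cut. Primality would then make $Q$ the boundary of $F\cup\{w\}$, which is stacked. So $w$ lies in other cells, all disjoint from $F$.

Replace $w$ by a new node in these $d$ cells. The incidences between cells and ridges do not change, so neither does the matroid. The number of nodes rises by one, and the excess falls by $j=d-1$. Glue the $X_F$ onto this complex and output the result. One identification recovers $X$. ∎

### C. Proof of Lemma 4.3

Following the method of [7], we construct a random variable $u$ with $\mathbb E[uY_\alpha]=\mathbb E[\xi_{e_0}Y_\alpha]$ for all $|\alpha|\le D$. These $Y_\alpha$ span the polynomials of degree at most $D$. The Cauchy–Schwarz inequality then gives $\mathrm{Corr}_{\le D}^2\le\mathbb Eu^2$.

Put
$$\tau=1-(K-1)s,\qquad \omega_e=\frac{\mathrm{Var}(Y_e\mid\sigma)}\tau,\qquad Z_e=\frac{Y_e-\lambda\xi_e}\tau,\qquad W_\mu=\mathbb E\,\omega_\mu .$$
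Each $\omega_e$ has mean 1 and is at least a constant $\theta\in(0,1]$, by the assumptions on $p,q$. Cells with linearly independent boundaries have independent $\xi$'s. Choosing a basis inside $\mu$ gives $W_\mu\ge\theta^{\nu(\mu)}$.

For $\mu\subseteq\alpha$, let $G(\mu,\alpha)=\mathbb E[\omega_\mu\xi_{\alpha\setminus\mu}]/W_\mu$, so that $G(\alpha,\alpha)=1$. Define the numbers $\kappa_\alpha$ recursively by
$$\sum_{\mu\subseteq\alpha}\kappa_\mu G(\mu,\alpha)=\mathbb E[\xi_{e_0}\xi_\alpha],\tag{8}$$
and set $u=\sum_{|\mu|\le D}\lambda^{|\mu|}\kappa_\mu Z_\mu/W_\mu$.

Given $\sigma$, the $Z_e$ are independent and centered. Thus $\mathbb E[Z_\mu Y_\alpha]$ equals $\lambda^{|\alpha\setminus\mu|}W_\mu G(\mu,\alpha)$ if $\mu\subseteq\alpha$, and vanishes otherwise. By (8), $u$ has the required inner products. The $Z_\mu$ are orthogonal, so
$$\mathbb Eu^2=\sum_{|\mu|\le D}(s/\tau)^{|\mu|}\,\kappa_\mu^2/W_\mu .\tag{9}$$

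*Support of $\kappa$.* We show by induction that $\kappa_\alpha=0$ unless $\alpha^*$ is linked. First, $\kappa_\varnothing=0$. Suppose $\alpha^*=\alpha_1^*\sqcup\alpha_2$, where $\alpha_2\ne\varnothing$ and the two spans meet only in $0$. The $\xi$'s of the two parts are then independent. In (8), proper subsets $\mu$ that meet $\alpha_2$ contribute nothing, by induction. The subsets of $\alpha_1$ contribute $\mathbb E[\xi_{e_0}\xi_{\alpha_1}]\,\mathbb E\xi_{\alpha_2}$, which is the entire right side. So $\kappa_\alpha=0$.

*Size of $\kappa$.* Expand $\xi_{\alpha\setminus\mu}$ by (1) and condition on $(\sigma(\partial e))_{e\in\mu}$. A term survives only if its chain has boundary in the span of $\{\partial e:e\in\mu\}$. There are at most $K^{\nu(\alpha)-\nu(\mu)}$ such terms. Since $\omega_\mu\ge0$, we get $|G(\mu,\alpha)|\le K^{\nu(\alpha)-\nu(\mu)}$. Similarly, $|\mathbb E[\xi_{e_0}\xi_\alpha]|\le K^{\nu(\alpha)+1}$.

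Suppose $\mu\subsetneq\alpha$, with both $\mu^*$ and $\alpha^*$ linked. Then $j=\nu(\alpha)-\nu(\mu)\ge1$. The cycle space of $\mu^*$ is obtained from that of $\alpha^*$ by setting $j$ suitable coordinates to zero. That space determines $\mu^*$, as the union of its supports. So there are at most $D^j$ such sets $\mu$ for each $j$.

It follows by induction on $\nu=\nu(\alpha)$ that $|\kappa_\alpha|\le K(3KD)^\nu$, because
$$K^{\nu+1}+\sum_{j=1}^{\nu}(KD)^j\,K(3KD)^{\nu-j}\le K(3KD)^\nu .$$
Substitute this into (9), and use $W_\mu\ge\theta^{\nu(\mu)}$ and $\tau^{-D}\le2$. ∎

## APPENDIX B: PROOFS FOR THE UPPER BOUND

### A. Proof of Lemma 5.1

Let $\mathcal Z$ be the space of closed chains on the ridges of $H$ inside $e\cup S$. Order the inner nodes by insertion, and let $F_z$ be the cell into which $z$ was inserted. The earlier neighbors of $z$ are the nodes of $F_z$.

A member of $\mathcal Z$ with no node later than $z$ has the form $z\wedge c+c'$, where $c'$ uses only earlier nodes. Here $c$ is a closed chain of $(d-2)$-subsets of $F_z$, and such chains form a space of dimension $d-1$. The members of $\mathcal Z$ inside $e$ are the multiples of $\partial e$. Hence $\dim\mathcal Z\le(d-1)|S|+1$.

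(a) The only cycles of $H+e$ are multiples of one cycle with full support. So $\partial e$ and the boundaries of the cells of $J$ are independent members of $\mathcal Z$, which gives the bound.

If a node of $e$ is excluded, the term from $\partial e$ disappears from the dimension count. For the earliest $z\in S$, the chain $c$ then lives on at most $d-1$ nodes, and contributes dimension at most 1. Thus $|J|\le(d-1)(|S|-1)+1<(d-1)|S|$.

(b) Both $H$ and $H'$ have independent boundaries. The intersection of their spans therefore has dimension $|H\cap H'|+\nu(H\cup H')$. It is contained in $\mathcal Z$. ∎

### B. Proof of Lemma 5.2

Fix $H$. Condition on the frame of $H'$, and suppose that exactly $k$ inner frame nodes agree with those of $H$. This has probability at most $\binom Mk n_1^{-k}$. Call a slot of $H$ *common* if all its nodes occur in $H'$. By Lemma 5.1(a), there are at most $(d-1)k$ common slots when $k<M$. There are $(d-1)M+1$ when $k=M$.

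For each slot $F$ of $H$, record the set $S_F$ of its patch's pool nodes that occur in $H'$, and the set $J_F$ of its patch's cells that occur in $H'$. By Lemma 5.1(b),
$$s_0^{-|H\cap H'|}K^{\nu(H\cup H')}\le K^{1+(d-1)k}\prod_FK^{(d-1)|S_F|}\,(Ks_0)^{-|J_F|}.\tag{10}$$
The conditional probability of a given collection of records is at most a product of one factor per slot. We list these factors and multiply each by the corresponding factor of (10).

- *Empty record.* If $S_F=\varnothing$, then $J_F=\varnothing$, and the contribution is 1.
- *Full patch.* The slot is then common. The boundaries of the cells of $H'$ are independent, so only one chain on $H'$ has boundary $\partial F$. Hence the two patches coincide, which fixes one shape and $b$ placements. The probability factor is $1/(\mathsf C_b\,n'^{\,b})$. By (3), the contribution is at most $1/(3^Ms_0)$.
- *Any other record.* Each node of $S_F$ occupies one of the $m$ pool positions of $H'$, so the probability factor is $(m/n')^{|S_F|}$. By (3), the contribution is at most $(\gamma m)^b(Ks_0)^{(d-1)|S_F|-|J_F|}$. By Lemma 5.1(a), the last exponent is nonnegative, and it is positive if the slot is not common.

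A slot has at most $2^{db+1}$ possible records. Put $\Lambda=2^{db+1}(\gamma m)^b$, which is $n^{o(1)}$. Summed over its records, a slot that is not common contributes at most $1+\Lambda Ks_0$. For large $n$, a common slot contributes at most
$$1+\Lambda+\frac1{3^Ms_0}\le\frac2{3^Ms_0}.$$

Let $\zeta=n_1^{-1}\big(2K/(3^Ms_0)\big)^{d-1}$. Since $ns_0^{d-1}$ is constant, $\zeta=O(M\,27^{-M})$. Now sum over $k$, and remove the term with $k=0$ and all records empty, which corresponds to the complement of $\mathcal O$. The expectation is at most
$$K\Big[(1+\Lambda Ks_0)^{dM}\Big((1+\zeta)^M+\zeta^M/s_0\Big)-1\Big].$$
We have $M\Lambda s_0\to0$ and $M\zeta\to0$. Also $\zeta^M\le9^{-M^2}\le n^{-2}$ for large $n$. The bound therefore tends to zero. ∎

## APPENDIX C: PROOF OF THEOREM 3.3

Write $I=I_{pq}$, $E=nI/2$ and $N=\binom n{d-1}$.

### A. Upper Bound

If a competing assignment disagrees with $\sigma$ about $b$ cells, the Chernoff bound shows that it is at least as likely as $\sigma$ with probability at most $e^{-bI/2}$. There are $K^N$ assignments. So maximum likelihood misjudges at most $2(N\log K+1)/I$ cells in expectation, which gives $\mathrm R^*=O(1/(nI))$.

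Now let $K=2$. For a set $\varphi$ of ridges, let $\mathrm d\varphi$ be the set of cells containing an odd number of its members. The cells that a competitor misjudges form a set $\mathrm d\varphi$. Choose $\varphi$ of least size $m$, and put $b=|\mathrm d\varphi|$. Then
$$nm/d\le b\le(n-d+1)m .\tag{11}$$
The first inequality is the expansion bound of [13]. For each node $i$, the set $\varphi_i=\{e\setminus i: i\in e\in\mathrm d\varphi\}$ satisfies $\mathrm d\varphi_i=\mathrm d\varphi$, so $|\varphi_i|\ge m$. Summing over $i$ gives the claim. In particular, $m/N\le\ell\le dm/N$.

Fix a small $\delta>0$. Call a $(d-2)$-set *heavy* if it lies in more than $\delta n/d$ members of $\varphi$. There are at most $d^2m/(\delta n)$ heavy sets. Suppose $m_1$ members of $\varphi$ contain no heavy set. Each of these is the only member of $\varphi$ in at least $(1-\delta)n$ cells, so $b\ge(1-\delta)nm_1$.

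The heavy sets and the members containing them can be chosen in $e^{O_\delta(m)}$ ways. The other members can be chosen in $\binom N{m_1}\le e^m(N/m)^{m_1}$ ways. The two lower bounds on $b$ give
$$e^{-bI/2}\le e^{-(1-2\delta)Em_1}\,e^{-\delta Em/d}.$$

Let $P_m$ be the probability that the maximum likelihood error has size $m$, and put $m_0=Ne^{-(1-2\delta)E}$. For $m>m_0$ and large $n$, the union bound gives
$$P_m\le e^{O_\delta(m)-\delta Em/d}\le e^{-\delta Em/(2d)} .$$
With $m_*=2d/\delta$, the sizes $m>m_0$ with $m\ge m_*$ have total probability at most $2e^{-E}$.

If $1\le m<m_*$, there are no heavy sets for large $n$. Then $P_m\le\min\{1,(Ne^{-(1-\delta)E})^m\}\le Ne^{-(1-\delta)E}$. Altogether,
$$\mathrm R^*\le d\,\big(e^{-(1-2\delta)E}+2e^{-E}+m_*^2e^{-(1-\delta)E}\big).$$
Since $\delta$ is arbitrary, the upper bound follows.

### B. Lower Bound

Let $K=2$, take $\sigma$ uniform, and reveal all labels except that of one ridge of $e_0$. Deciding whether $e_0$ is balanced becomes a binary test. Its data are $n''=n-d+1$ independent pairs, one for each cell containing that ridge. Each pair consists of $A_e$ and the uniformly distributed sum of the revealed labels in $e$.

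Let $P,Q$ be the two laws of one pair, and let $B=\sum\sqrt{PQ}=e^{-I/2}\ge\frac12$. The Bayes error equals $\frac12B^{n''}\,\tilde{\mathbb E}\,e^{-|S|/2}$. Here $S$ is the total log-likelihood ratio, and under $\tilde{\mathbb E}$ each pair has law $\sqrt{PQ}/B$. The summands of $S$ are then independent and symmetric, with variance
$$\frac1B\Big(\sqrt{pq}\,\log^2\frac pq+\sqrt{\bar p\bar q}\,\log^2\frac{\bar p}{\bar q}\Big)\le\frac{8(1-B)}B\le8I .$$
We used $\sqrt{xy}\log^2(x/y)\le4(\sqrt x-\sqrt y)^2$. By Jensen's inequality, the error is at least $\frac12\exp(-E-2\sqrt E)$. The same bound holds for every cell, and hence for $\mathrm R^*$. ∎
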